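\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\DP}{\operatorname{DP}}
\newcommand{\REV}{\operatorname{REV}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{A Linear-Time Algorithm with Constant Regret for Online Resource Allocation under Booking Windows and Regime Changes}
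\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online allocation of several resources over $T$ periods, with finitely many request types and actions. At a fixed number of known dates, types may open or close and the demand regime may change at random. The hindsight optimum can then exceed the reward of every policy by order $\sqrt T$ or $T$, so we compare with the optimal online policy. We give a policy that has $O(1)$ regret against this benchmark and uses $O(T)$ operations in total. The bound holds for every network, is uniform in the capacities and the dates, and needs no nondegeneracy or uniqueness condition. For independent arrivals with unknown probabilities and $n\le\sqrt T$ historical sample paths, the minimax regret is $\Theta(\sqrt T/n)$. We also show that, under proportional scaling, the optimal online reward is $v_0T-v_1\sqrt T+O(1)$.
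\end{abstract}

\section{Introduction}

In online resource allocation, a decision maker holds fixed stocks of $d$ resources and faces $T$ requests in sequence. Each request must be assigned at once to an action from a menu determined by its type. The action yields a reward and uses resources. Quantity-based network revenue management (NRM) is the leading example. Its dynamic program has order $T^d$ states per period, and the central question is how much reward a tractable policy must give up.

For independent arrivals with known time-varying probabilities, policies based on the fluid linear program (LP) lose $O(\sqrt T)$ \citep{tvr}. For stationary arrivals, the loss was reduced to a constant by \citet{jk} under nondegeneracy, and by \citet{ag}, \citet{bw}, and \citet{vb} without it. \citet{lz} attain constant regret with one gradient step per period under a general forecast model. Their model covers nonstationary and Markov-modulated arrivals, but it has two requirements. The mix of the remaining demand must be predictable, and the type that is arriving now must make up a fixed share of that demand.

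Both requirements exclude common situations. Discount fares close before departure, and the products of a hotel or airline network expire on different days. Demand also responds to news that arrives in the middle of the season. In these cases no policy has constant regret against hindsight (Example~\ref{ex:littlewood}). A good policy must hold safety stock, as in the single-resource rules of \citet{littlewood} and \citet{bm}, and the fluid LP does not say how much.

The meaningful benchmark is then the optimal online policy. The closest work is that of \citet{allw}. For online selection with disappearing types, they introduce a phase-aware benchmark and obtain constant optimality gaps with protection levels. Constant gaps to the optimal online policy are also known for stationary pricing \citep{ww} and for stationary NRM with multinomial logit choice \citep{lwz}. For networks with correlated demand, the available guarantees are approximation ratios or vanishing relative losses \citep{jiang,lrt,ccg}, in correlation models that differ from ours.

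Multistage stochastic programs have long been used as heuristics for NRM \citep{mrw,chm}. In other settings, they give diffusion-scale optimality for assemble-to-order systems \citep{rww} and a polylogarithmic total gap for restless bandits with a unique fluid optimum \citep{ywy}. For a general network in which types close at arbitrary dates, we know of no published bound better than $O(\sqrt T)$ for a tractable policy. This leaves the question of whether constant regret, at constant average cost per period, survives when the two requirements are dropped.

\subsection{Main results}

We answer this question affirmatively when the horizon consists of a fixed number of phases and the forecast condition of \citet{lz} holds within each phase. Later phases need not be predictable, and the current type need never return. We prove the following for arbitrary consumption vectors, rewards, and capacities.
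\begin{itemize}[leftmargin=*,itemsep=0pt]
\item A policy with $O(\log T)$ reviews has $O(1)$ regret against the optimal online policy. This covers nonstationary arrivals with arbitrary booking windows, and observed or hidden regime changes.
\item In these models, all reviews together take $o(T)$ operations. The running time is therefore $O(T)$, whatever the number of resources.
\item With independent arrivals, unknown probabilities, and $n$ historical paths, the regret is $O(1+\sqrt T/n)$, and this is optimal for $n\le\sqrt T$. One path suffices for constant regret in the model of \citet{lz}. When types can close, order $\sqrt T$ paths are necessary and sufficient.
\item For independent piecewise stationary arrivals under proportional scaling, the optimal online reward has a two-term expansion with a bounded remainder.
\end{itemize}
Unlike the policy of \citet{lz}, ours is not a gradient method, and its cost per period is constant only on average.

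The proof applies the compensated coupling of \citet{vb} to a benchmark organized by phases, in the spirit of \citet{allw}. In a network, this benchmark is a multistage stochastic LP whose size grows with $T$, so the usual LP sensitivity constant is not obviously bounded. We show that every approximately optimal plan can be adapted to new data by a move of proportional size, with no increase in its optimality gap and with a constant that does not depend on the number of scenarios. Scenario-independent bounds are known for Graver bases of multistage integer programs \citep{ah} and for exact solutions of assemble-to-order programs \citep{rww}. We give a short direct proof of the version needed here.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:algorithm} gives the policy and the theorems. Sections~\ref{sec:lp} and~\ref{sec:regret} prove the sensitivity and regret bounds. Sections~\ref{sec:computation} and~\ref{sec:learning} treat computation and learning, and Section~\ref{sec:conclusion} lists open questions. The remaining proofs are in the appendix.

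\section{Model and problem formulation}\label{sec:model}

\subsection{Online resource allocation}

The initial capacity $B\in\R_+^d$ is arbitrary. The request in period $t\in[T]$ has type $J_t\in[m]$. Type $j$ has a finite menu $\mathcal A_j$, and action $a\in\mathcal A_j$ has reward $r_{ja}\ge0$ and consumption $w_{ja}\in\R_+^d$. Every menu contains rejection, which has zero reward and consumption. Let $C_t$ be the capacity at the start of period $t$. A feasible policy $\pi$ chooses, without seeing the future, an action $U_t$ with $w_{J_tU_t}\le C_t$. Its total reward is $\REV_T^\pi$.

Let $K=\sum_j|\mathcal A_j|$. Collect the rewards in $r\in\R_+^K$ and the consumption vectors in the columns of $W\in\R_+^{d\times K}$. Let $r_{\max}$ be the largest reward, and let $\omega$ be the smallest positive entry of $W$, which we assume is not the zero matrix. Define the matrix $A$ by $(Az)_j=\sum_{a\in\mathcal A_j}z_{ja}$. A \emph{plan} for capacity $C\in\R_+^d$ and demand $N\in\R_+^m$ is an element of
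\[
\cP(C,N):=\{z\in\R_+^K:Az=N,\ Wz\le C\}.
\]
This set is compact, and it is nonempty because all demand can be rejected.

\subsection{Phases and forecasts}

Known dates $0=T_0<T_1<\dots<T_L=T$ divide the horizon into $L$ phases. Phase $k$ consists of the $\tau_k:=T_k-T_{k-1}$ periods in $(T_{k-1},T_k]$. It has a regime $S_k$ in a finite set $\cS$. The regimes form a Markov chain that starts from a fixed $S_0$ and has arbitrary phase-dependent transition matrices. Given the regimes, the arrival sequences of different phases are independent, and the distribution of the $k$th sequence depends only on $S_k$. Let $D_k\in\mathbb Z_+^m$ count the requests of each type in phase $k$. Decisions do not affect regimes or arrivals. Historical data and the randomization of a policy are independent of each other and of the regimes and arrivals.

Let $\DP_T$ be the largest expected reward of a feasible policy that knows all distributions and is told $S_k$ when phase $k$ begins. We define
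\[
\Reg_T(\pi):=\DP_T-\E[\REV_T^\pi].
\]
We keep this benchmark even when our own policy does not observe the regimes.

\begin{example}\label{ex:littlewood}
There is one resource, two phases of length $\tau$, and $B=\tau$. Every request in the first phase pays $1/2$ for one unit. In the second phase, each request independently pays $1$ for one unit with probability $p$ and is worthless otherwise. Let $D$ be the number of paying requests in that phase. Reserving $y$ units for them yields the expected reward
\begin{equation}\label{eq:newsvendor}
f(y)=\frac{\tau-y}2+\E\min\{y,D\}=\frac{\tau+\E D}2-\frac{\E|D-y|}2 .
\end{equation}
The expected hindsight optimum is $(\tau+\E D)/2$. For $p=1/2$, it exceeds $\DP_T$ by $\Theta(\sqrt T)$. If a fair coin sets $p$ to $1/4$ or $3/4$ when the second phase begins, the difference is $\Theta(T)$.
\end{example}

For a period $t$ in phase $k$, let $s_t:=T_k-t+1$, let $N_t$ count the types among $J_t,\ldots,J_{T_k}$, and let $\nu_t:=N_t/s_t$. These quantities refer to the rest of the \emph{current phase}. A forecast is a pair $(\widehat S_t,\eta_t)$ consisting of a regime and a probability vector. It is computed from the data observed before $J_t$, and it does not depend on the actions or the randomization of the policy.

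\begin{assumption}\label{ass:forecast}
There is $p_0>0$ such that, for each $\rho>0$, some finite $\Lambda(\rho)$ independent of $T$ satisfies
\[
\sum_{k=1}^L\sum_{t=T_{k-1}+1}^{T_k}
\Prob\bigl(\widehat S_t\ne S_k\ \text{or}\ \norm{\eta_t-\nu_t}_1>\rho\ \text{or}\ \eta_{t,J_t}<p_0\bigr)\le\Lambda(\rho).
\]
\end{assumption}

With one phase and one regime, this is Assumption~2 of \citet{lz}, up to the choice of norm. Their assumption that the forecast changes slowly is not needed.

\subsection{Arrival models}

\noindent\emph{Model 1: Booking windows with known probabilities.}
There is one regime, and the types are independent with known distributions $p_t$. Each phase has a set of open types. Throughout the phase, $p_{t,j}\ge p_{\min}>0$ for open types and $p_{t,j}=0$ for the others. Otherwise $p_t$ varies arbitrarily. The forecast is $\eta_t=\bar p_t:=s_t^{-1}\sum_{u=t}^{T_k}p_u$. If each type is open during one arbitrary interval of periods, then $L\le2m+1$ phases suffice.

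\medskip\noindent\emph{Model 2: Observed regime changes.}
Given $S_k=S$, phase $k$ is as in Model 1, with known probabilities $p_t(S)$ and open types that may depend on $S$. The transition matrices are known, and $S_k$ is observed when phase $k$ begins. We use $\widehat S_t=S_k$ and $\eta_t=\bar p_t(\widehat S_t)$.

\medskip\noindent\emph{Model 3: Hidden regime changes.}
The arrivals are as in Model 2, but the regimes are never observed. We assume $\norm{p_t(S)-p_t(S')}_1\ge\gamma>0$ for all $t$ and $S\ne S'$. The estimate $\widehat S_t$ maximizes the likelihood of the requests seen so far in the current phase, and $\eta_t=\bar p_t(\widehat S_t)$.

\medskip\noindent\emph{Model 4: Booking windows with unknown probabilities.}
The arrivals are as in Model 1, but the $p_t$ are unknown. The decision maker has $n\ge1$ independent paths $(J_t^i)_{t\in[T]}$, $i\in[n]$, with the same distribution as the arrivals. We use $\eta_t=s_t^{-1}\sum_{u=t}^{T_k}\mathbf e_{J_u^1}$, where $\mathbf e_j$ is the $j$th unit vector.

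\medskip
Let $\clip$ be the coordinatewise projection onto $[0,T]^m$. Write $\mathcal N_T(\mu,\Sigma)$ for the distribution of $\clip(G)$, where $G$ is Gaussian with mean $\mu$ and covariance $\Sigma$. The Wasserstein distance $d_W$ between two distributions is the least value of $\E\norm{X-Y}_1$ over their couplings.

\begin{proposition}\label{prop:models}
In Models 1--4, the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Assumption~\ref{ass:forecast} holds with $p_0=p_{\min}/2$. The function $\Lambda$ depends only on $m$, $L$, $p_{\min}$, and, in Model 3, $|\cS|$ and $\gamma$.
\item Let $\mu_k(S)$ and $\Sigma_k(S)$ be the mean and covariance of $D_k$ given $S_k=S$. The distance $d_W$ between this conditional distribution and $\mathcal N_T(\mu_k(S),\Sigma_k(S))$ is at most a constant that depends only on $m$ and $p_{\min}$.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:models} contains the proof.

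\section{Algorithm and main results}\label{sec:algorithm}

\subsection{The policy}

For each $k$ and $S$, the policy uses a \emph{planning distribution} on $[0,T]^m$ in place of the distribution of $D_k$ given $S_k=S$. Let $\widetilde D_k(S)$ have this distribution. The planning distributions may depend on historical data. Let $\Delta$ be the expectation, over these data, of the largest distance $d_W$ between a planning distribution and the distribution it replaces. Set $V_L:=0$ and, for $k=L,\ldots,1$,
\begin{align}
\Psi_k(C,N,S)&:=\max_{z\in\cP(C,N)}\bigl\{r^\top z+V_k(C-Wz,S)\bigr\},\label{eq:psi}\\
V_{k-1}(C,S)&:=\sum_{S'\in\cS}\Prob(S_k=S'\mid S_{k-1}=S)\,\E\Psi_k\bigl(C,\widetilde D_k(S'),S'\bigr).\label{eq:v}
\end{align}
This stochastic LP describes a decision maker who sees the demand of the current phase in advance, but not that of later phases. The \emph{gap} of a plan $z\in\cP(C,N)$ is
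\[
g_k(z;C,N,S):=\Psi_k(C,N,S)-r^\top z-V_k(C-Wz,S)\ge0 .
\]

We cut each phase, from its first period onward, into consecutive blocks. A block that starts in period $t$ of phase $k$ has length $\lceil\ell_t/2\rceil$, where $\ell_t:=\min\{t-T_{k-1},s_t\}$. Each block either multiplies $t-T_{k-1}$ by at least $3/2$ or at least halves $s_t$. The total number of blocks is therefore $M=O(L\log(2T))$. The first block of a phase has length one.

The policy computes a plan once in each block and treats its coordinates as quotas. Each request receives the action with the largest unused quota. Related rules for the fluid LP appear in \citet{vb} and \citet{bf}.

\begin{algorithm}[H]
\caption{Largest-quota policy}\label{alg:policy}
\begin{algorithmic}[1]
\State In each block, draw one review period uniformly at random.
\For{$t=1,\ldots,T$}
\If{$t$ is a review period, in phase $k$}
\State Compute $z\in\cP(C_t,s_t\eta_t)$ with $\E\,g_k(z;C_t,s_t\eta_t,\widehat S_t)\le1/M$.
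\EndIf
\State Observe $j=J_t$, and choose $a\in\mathcal A_j$ with the largest $z_{ja}$.
\State If $z_{ja}\ge1$, take action $a$ and set $z_{ja}\gets z_{ja}-1$. Otherwise, reject.
\EndFor
\end{algorithmic}
\end{algorithm}

The expectation in line 4 is over fresh random numbers used to compute the plan. The inequality $Wz\le C_t$ is preserved between reviews, so the policy is feasible.

In Models 1--3, we use the planning distributions $\mathcal N_T(\mu_k(S),\Sigma_k(S))$. In Model 4, we use $\mathcal N_T(\widehat\mu_k,\widehat\Sigma_k)$, where $\widehat\mu_k$ is the average of the $n$ historical demand vectors of phase $k$. We set $\widehat\Sigma_k=0$ if $n=1$, and otherwise
\[
\widehat\Sigma_k:=\frac12\sum_{t=T_{k-1}+1}^{T_k}(\mathbf e_{J_t^1}-\mathbf e_{J_t^2})(\mathbf e_{J_t^1}-\mathbf e_{J_t^2})^\top .
\]
All of these covariance matrices have trace at most $T$.

\subsection{Main results}

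Let $\bar R:=r_{\max}(1+\max_{j,a}\norm{w_{ja}}_1/\omega)$.

\begin{theorem}\label{thm:regret}
There is $\Gamma\ge1$, depending only on $W$, the menus, and $L$, with the following property. Under Assumption~\ref{ass:forecast}, for any planning distributions, the policy $\pi$ in Algorithm~\ref{alg:policy} satisfies
\[
\Reg_T(\pi)\le1+4\bar R\left(\Lambda\Bigl(\frac{p_0}{24\Gamma}\Bigr)+\frac{L\Gamma}{p_0}\right)+2Lr_{\max}\Delta .
\]
\end{theorem}

The true distributions give $\Delta=0$. The bound does not involve the capacities, the dates, or the transition matrices, and it depends on the rewards only through $r_{\max}$.

In the next theorem, an operation is an arithmetic operation on real numbers, a comparison, a rounding, a square root, a table lookup, a uniform or normal random draw, or an evaluation of the normal distribution function.

\begin{theorem}\label{thm:time}
Fix $W$, $r$, the menus, $L$, and $|\cS|$. Suppose that each planning distribution is $\mathcal N_T(\mu,\Sigma)$ for some given $\mu$ and $\Sigma$ with $\operatorname{tr}\Sigma\le T$. Then all plans in Algorithm~\ref{alg:policy} can be computed with a total of
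\[
O\bigl(T^{1-(m+1)^{1-L}}\log^{c}(2T)\bigr)=o(T)
\]
operations, where $c$ does not depend on $T$.
\end{theorem}

\begin{corollary}\label{cor:models}
In Models 1--3, Algorithm~\ref{alg:policy} has regret $O(1)$ and uses $O(T)$ operations, uniformly in the capacities and the dates.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:models} gives Assumption~\ref{ass:forecast} and $\Delta=O(1)$, so both theorems apply. The moments, forecasts, and quota updates take $O(T)$ operations.
\end{proof}

In Model 4, $\Delta$ is typically of order $\sqrt{T/n}$. Theorem~\ref{thm:regret} alone would thus ask for order $T$ paths to reach constant regret. The true requirement is much smaller.

\begin{theorem}\label{thm:learning}
\begin{enumerate}[label=\textup{(\roman*)}]
\item In Model 4, Algorithm~\ref{alg:policy} has regret at most $c(1+\sqrt T/n)$, where $c$ depends only on $W$, $r_{\max}$, the menus, $L$, and $p_{\min}$.
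\item There is $c'>0$ such that the following holds for all large $T$ divisible by four and all $n\le\sqrt T$. Every policy that uses $n$ historical paths has regret at least $c'\sqrt T/n$ in Example~\ref{ex:littlewood} for some $p\in[1/4,3/4]$.
\end{enumerate}
\end{theorem}

The analysis also determines the value of the dynamic program up to a constant.

\begin{theorem}\label{thm:expansion}
In Model 1, fix $B/T$ and the ratios $\tau_k/T$, and let $p_t$ equal a fixed vector in each phase. There is a constant $v_1\ge0$ such that
\[
\DP_T=v_0T-v_1\sqrt T+O(1),
\]
where $v_0T$ is the value of the fluid LP.
\end{theorem}

\subsection{Overview of the analysis}

The regret is bounded by the sum of the one-period losses in $\Psi_k$, plus a multiple of $\Delta$ (Lemma~\ref{lem:telescoping}). A plan is computed for the forecast demand, but the losses are measured at the realized demand. Lemma~\ref{lem:sensitivity} provides an equally good plan for the realized demand, at a distance proportional to the forecast error. The largest quota is usually much larger than this distance. The actions taken are then part of the second plan too, and together they lose no more than its gap (Proposition~\ref{prop:epoch}). Assumption~\ref{ass:forecast} bounds the expected number of exceptions.

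This argument needs only a small gap, not a plan close to an optimal one. We can therefore estimate \eqref{eq:v} by simulation. For learning, we reflect the true mean through the estimated mean and show that the estimation error has only a second-order effect on the gap.

\section{Properties of the stochastic LP}\label{sec:lp}

\subsection{Value bounds}

\begin{lemma}\label{lem:value}
Let $\alpha:=r_{\max}/\omega$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $V_k$ is concave, nondecreasing, and $\alpha$-Lipschitz in $C$ for the $\ell_1$ norm. The function $\Psi_k$ is concave and nondecreasing in $(C,N)$, and
\[
|\Psi_k(C,N,S)-\Psi_k(C',N',S)|\le\alpha\norm{C-C'}_1+r_{\max}\norm{N-N'}_1 .
\]
\item If every planning distribution changes by at most $\delta$ in $d_W$, then $V_k$ and $\Psi_k$ change by at most $Lr_{\max}\delta$, and every gap changes by at most $2Lr_{\max}\delta$.
\end{enumerate}
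\end{lemma}

\begin{proof}
We use backward induction. Suppose that $V_k$ has the properties in (i). Concavity and monotonicity of $\Psi_k$ follow from \eqref{eq:psi}. Take an optimal plan. If $N_j$ falls by $\varepsilon$, remove mass $\varepsilon$ from the actions of type $j$. This costs at most $r_{\max}\varepsilon$ and does not reduce the leftover capacity.

If $C_i$ falls by $\varepsilon$, move just enough mass from actions that use resource $i$ to rejection to restore feasibility. Suppose this frees $\varepsilon'\in[0,\varepsilon]$ units of resource $i$. The reward falls by at most $\alpha\varepsilon'$. The leftover of resource $i$ falls by $\varepsilon-\varepsilon'$, and no other leftover falls. The total cost is at most $\alpha\varepsilon$. Averaging in \eqref{eq:v} passes these properties to $V_{k-1}$.

For (ii), maximization does not enlarge a uniform error, and by (i) each use of \eqref{eq:v} adds at most $r_{\max}\delta$.
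\end{proof}

\subsection{A sensitivity bound}

\begin{lemma}\label{lem:sensitivity}
There is $H\ge1$, depending only on $W$, the menus, and $L$, such that the following holds for all $k$ and $S$. For every $z\in\cP(C,N)$ and every $(C',N')\ge0$, some $z'\in\cP(C',N')$ satisfies
\[
g_k(z';C',N',S)\le g_k(z;C,N,S),\qquad
\norm{z'-z}_\infty\le H\bigl(\norm{C'-C}_1+\norm{N'-N}_1\bigr).
\]
\end{lemma}

A nonzero vector of a linear subspace is \emph{elementary} if its support is minimal. Any vector of the subspace supported within that support is a multiple of it. We use the following theorem of \citet{rock}: every vector $y$ of a subspace is a sum of elementary vectors, each of whose nonzero coordinates has the same strict sign as the corresponding coordinate of $y$. Step 3 below is the exchange argument of \citet{cgst}.

\begin{proof}
We may assume that the planning distributions have finite support. The general case follows by rounding them to finer and finer grids, applying Lemma~\ref{lem:value}(ii), and taking a convergent subsequence of the plans $z'$.

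\medskip\noindent\emph{Step 1: The scenario tree.}
The root $o$ represents phase $k$ with regime $S$. A node of phase $i<L$ has one child for each possible regime and planning demand of phase $i+1$. A node $v\ne o$ has a parent $v^-$, a demand $N_v$, and a probability $\varpi_v$ of being reached. Set $\varpi_o=1$. Then $\Psi_k(C,N,S)$ is the maximum of $F(y):=\sum_v\varpi_vr^\top z_v$ over $y=(z_v,x_v)_v\ge0$ subject to
\[
Az_o=N,\quad Wz_o+x_o=C,\qquad
Az_v=N_v,\quad Wz_v+x_v=x_{v^-}\quad(v\ne o).
\]
For fixed $z_o=z$, the maximum is $r^\top z+V_k(C-Wz,S)$. Let $\mathcal L$ be the subspace of pairs $(h,y)$, unrestricted in sign, that satisfy
\begin{equation}\label{eq:homogeneous}
h=(Az_o,\,Wz_o+x_o),\qquad Az_v=0,\quad Wz_v+x_v=x_{v^-}\quad(v\ne o).
\end{equation}

\noindent\emph{Step 2: Elementary vectors at the root.}
We claim that there is $H\ge1$, independent of the tree, such that
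\begin{equation}\label{eq:elementary}
\norm{z_o}_\infty\le H\norm h_1\quad\text{for every elementary }(h,y)\in\mathcal L\text{ with }h\ne0 .
\end{equation}
Fix any set of coordinates of $(h,y)$ and force them to be zero. Let $X_v^0\subseteq\R^d$ be the coordinate subspace allowed for $x_v$. For $v\ne o$, let $Z_v$ be the intersection of $\ker A$ with the coordinate subspace allowed for $z_v$. Let $X_v$ be the set of $x_v\in X_v^0$ that extend to a solution of \eqref{eq:homogeneous} at all strict descendants of $v$, respecting the forced zeros. Different subtrees interact only through $x_v$, so
\[
X_v=X_v^0\cap\bigcap_{u:\,u^-=v}\bigl(WZ_u+X_u\bigr).
\]
At a leaf, $X_v$ is one of $2^d$ subspaces. Suppose that the spaces $X_u$ of phase $i+1$ lie in a finite family determined by $W$, $A$, and $L-i$. Then so do the spaces $WZ_u+X_u$. A finite family has only finitely many intersections, however many children $v$ has. Hence the spaces $X_v$ of phase $i$ also lie in such a family.

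The possible root pairs $(z_o,x_o)$ are those for which $x_o\in X_o$ and the forced coordinates of $z_o$ and of $(Az_o,Wz_o+x_o)$ vanish. They form a subspace from a finite family $\mathcal R$ determined by $W$, $A$, and $L$.

Now force to zero the coordinates outside the support of an elementary vector. The solutions are its multiples, so its root pair spans a member of $\mathcal R$. The ratio $\norm{z_o}_\infty/\norm h_1$ is constant on each line of $\mathcal R$ on which $h$ does not vanish identically. There are finitely many such lines, which proves \eqref{eq:elementary}.

\medskip\noindent\emph{Step 3: Exchange.}
Let $\delta=g_k(z;C,N,S)$. Extend $z$ optimally to a tree solution $y$, so that $F(y)=\Psi_k(C,N,S)-\delta$. Let $y^*$ be optimal for $(C',N')$, and let $h=(N'-N,C'-C)$. Decompose $(h,y^*-y)\in\mathcal L$ into elementary vectors $(h^i,y^i)$ with matching signs. Let $u$ be the sum of the $y^i$ with $h^i\ne0$, and let $u^0$ be the sum of the others.

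Because the signs match, $y+u$ and $y+u^0$ lie coordinatewise between $y$ and $y^*$, so they are nonnegative. Thus $y+u^0$ is feasible for $(C,N)$, which gives $F(u^0)\le\delta$. Also, $y+u$ is feasible for $(C',N')$, and
\[
F(y+u)=F(y^*)-F(u^0)\ge\Psi_k(C',N',S)-\delta .
\]
Its root plan $z'$ therefore has gap at most $\delta$. By \eqref{eq:elementary} and the matching signs, $\norm{z'-z}_\infty\le H\sum_i\norm{h^i}_1=H\norm h_1$.
\end{proof}

\section{Regret analysis}\label{sec:regret}

\subsection{One-period loss}

For a feasible policy and a period $t$ in phase $k$, define
\[
R_t:=\Psi_k(C_t,N_t,S_k)-r_{J_tU_t}-\Psi_k(C_{t+1},N_t-\mathbf e_{J_t},S_k).
\]
Lemma~\ref{lem:value}(i) gives $R_t\le\bar R$. Let $C^k:=C_{T_{k-1}+1}$, and let $x^k\in\cP(C^k,D_k)$ count the actions taken in phase $k$. Since $\Psi_k(C,0,S)=V_k(C,S)$,
\begin{equation}\label{eq:phase-loss}
\sum_{t=T_{k-1}+1}^{T_k}R_t=g_k(x^k;C^k,D_k,S_k)\ge0 .
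\end{equation}

\begin{lemma}\label{lem:telescoping}
Every feasible policy $\pi$, including one that is told $S_k$ when phase $k$ begins, satisfies
\begin{equation}\label{eq:telescoping}
\Bigl|\E\REV_T^\pi+\sum_{t=1}^T\E R_t-\E V_0(B,S_0)\Bigr|\le Lr_{\max}\Delta .
\end{equation}
Consequently, $\Reg_T(\pi)\le\sum_t\E R_t+2Lr_{\max}\Delta$.
\end{lemma}

\begin{proof}
By \eqref{eq:phase-loss} and $V_L=0$,
\[
\REV_T^\pi+\sum_tR_t-V_0(B,S_0)=\sum_{k=1}^L\bigl[\Psi_k(C^k,D_k,S_k)-V_{k-1}(C^k,S_{k-1})\bigr].
\]
Condition on the historical data, the randomization, and the regimes and arrivals before phase $k$. This fixes $C^k$, and the conditional distribution of $(S_k,D_k)$ depends only on $S_{k-1}$. By \eqref{eq:v} and Lemma~\ref{lem:value}(i), the expectation of the $k$th term is at most $r_{\max}\Delta$ in absolute value. This proves \eqref{eq:telescoping}. Applying it to an optimal policy and using \eqref{eq:phase-loss} gives $\DP_T\le\E V_0(B,S_0)+Lr_{\max}\Delta$. The last claim follows.
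\end{proof}

\subsection{Bounding the loss between reviews}

An \emph{epoch} runs from a review period to the period before the next review, or to $T$. It lies in a single phase, because every phase starts with a review. Let $\Gamma:=K(H+1)$.

\begin{proposition}\label{prop:epoch}
Consider an epoch of Algorithm~\ref{alg:policy} that starts in period $\theta$ of phase $k$ with $\widehat S_\theta=S_k$. Let $\delta$ be the gap of its plan, and let $\varepsilon:=\norm{s_\theta\eta_\theta-N_\theta}_1$. Call a period $t$ of the epoch critical if $N_{t,J_t}<\Gamma(1+\varepsilon)$. Then the sum of $R_t$ over the epoch is at most $\delta$ plus $\bar R$ times the number of critical periods.
\end{proposition}

\begin{proof}
We omit the argument $S_k$. Let $z$ be the plan computed in period $\theta$. By Lemma~\ref{lem:sensitivity}, some $z'\in\cP(C_\theta,N_\theta)$ has gap at most $\delta$ and satisfies $\norm{z'-z}_\infty\le H\varepsilon$.

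Consider a noncritical period $t$ with $J_t=j$. Before it, the epoch has seen $N_{\theta,j}-N_{t,j}$ requests of type $j$. The unused quotas of this type thus sum to at least
\[
s_\theta\eta_{\theta,j}-(N_{\theta,j}-N_{t,j})\ge N_{t,j}-\varepsilon\ge K(1+H\varepsilon).
\]
The largest one is at least $1+H\varepsilon$. Its action is taken, and at least $H\varepsilon$ of the quota remains.

Let $x'$ and $x''$ count the actions taken in the noncritical and critical periods of the epoch. Whenever $x'_{ja}>0$, we have just shown that $x'_{ja}\le z_{ja}-H\varepsilon\le z'_{ja}$. Hence $z'-x'\in\cP(C_\theta-Wx',N_\theta-Ax')$, and
\[
r^\top x'+\Psi_k(C_\theta-Wx',N_\theta-Ax')\ge r^\top z'+V_k(C_\theta-Wz')\ge\Psi_k(C_\theta,N_\theta)-\delta .
\]
By Lemma~\ref{lem:value}(i), replacing $x'$ by $x=x'+x''$ lowers the left side by at most $\bar R\norm{x''}_1$. The losses of the epoch sum to $\Psi_k(C_\theta,N_\theta)-r^\top x-\Psi_k(C_\theta-Wx,N_\theta-Ax)$, which proves the claim.
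\end{proof}

\subsection{Proof of Theorem~\ref{thm:regret}}

\begin{proof}
Consider a block of length $b$ that starts in period $u$. Every period $t$ in it has $s_t\ge s_u-b+1\ge s_u/2$. If the phase has a next block, then $s_u\ge2$ and $s_{u+b}\ge\lfloor s_u/2\rfloor\ge s_u/3$. Also $\ell_{u+b}\le\ell_u+b\le3b$, so the next block has length at most $2b$. The epoch that starts at the review period $\theta$ of the given block lies within these two blocks. It therefore has at most $3b$ periods, and each of them satisfies $s_\theta\le6s_t$.

Let $\rho:=p_0/(24\Gamma)$. Call a period \emph{inaccurate} if the event in Assumption~\ref{ass:forecast} occurs. The review period is uniform in its block and independent of these events. Hence the epochs that start in an inaccurate period have expected total length at most $3\Lambda(\rho)$. We bound the loss in each of their periods by $\bar R$.

In any other epoch, Proposition~\ref{prop:epoch} applies with $\varepsilon\le\rho s_\theta$. If a critical period $t$ of such an epoch is accurate, then
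\[
\frac{p_0s_t}2\le(p_0-\rho)s_t\le N_{t,J_t}<\Gamma(1+6\rho s_t)=\Gamma+\frac{p_0s_t}4,
\]
so $s_t<4\Gamma/p_0$. The expected number of critical periods in these epochs is thus at most $\Lambda(\rho)+4L\Gamma/p_0$. The expected gaps of the $M$ plans sum to at most one. Altogether,
\begin{equation}\label{eq:total-loss}
\sum_{t=1}^T\E R_t\le1+4\bar R\bigl(\Lambda(\rho)+L\Gamma/p_0\bigr).
\end{equation}
Lemma~\ref{lem:telescoping} completes the proof.
\end{proof}

\section{Computing the plans}\label{sec:computation}

The demand of a phase fluctuates by order $\sqrt T$, so plain simulation needs order $T$ draws for a constant error. Nesting it would multiply the cost by $T$ in every phase. We avoid this with multilevel Monte Carlo \citep{giles}, which \citet{sw} applied to repeatedly nested expectations. A small table of values then makes the cost sublinear.

Say that $V_k$ or $\Psi_k$ has \emph{exponent} $\beta$ if there is a randomized routine with the following property. For any argument with $N\in[0,T]^m$ and any \emph{precision} $\lambda\ge1$, it returns an estimate with mean squared error at most $T/\lambda^2$, using $\widetilde O(\lambda^\beta)$ operations. Here $\widetilde O$ hides constants and fixed powers of $\log(2T\lambda)$.

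\begin{lemma}\label{lem:max}
If $V_k$ has exponent $\beta$, then so does $\Psi_k$. At the same cost, one can compute a plan with expected gap at most $\sqrt T/\lambda$.
\end{lemma}

\begin{proof}
Order the $K'=K-m$ coordinates other than rejection, which determine the plan. Let $F_i(z_1,\ldots,z_i)$ be the maximum in \eqref{eq:psi} with the first $i$ coordinates fixed. Thus $F_0=\Psi_k$, and evaluating $F_{K'}$ amounts to evaluating $V_k$.

Given the earlier coordinates, the feasible values of $z_i$ form an interval in $[0,T]$, which is found by a ratio test. On this interval, $F_i$ is concave. It is also Lipschitz with constant $c_0=r_{\max}+\bar R$, by the proof of Lemma~\ref{lem:value}(i) with the first $i$ actions removed from the menus of phase $k$.

Set $\varepsilon_i:=(2q+2)^{-i}\sqrt T/(2\lambda)$, where $q=O(\log(2T\lambda))$ is large enough that $c_0T(2/3)^q\le\varepsilon_{K'}$. Suppose first that all evaluations of $F_{K'}$ have error at most $\varepsilon_{K'}$. By downward induction on $i$, we construct a search that returns $F_i$ within $\varepsilon_i$, together with a feasible completion whose objective is at least $F_i-\varepsilon_i$.

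To pass from $i$ to $i-1$, estimate $F_i$ at the two points that trisect the current interval for $z_i$. Discard the outer third next to the point with the lower estimate. The true value at that point exceeds the value at the other by at most $2\varepsilon_i$. By concavity, no discarded value exceeds the value at that point by more than $2\varepsilon_i$. After $q$ rounds, every remaining point has value at least $F_{i-1}-(2q+1)\varepsilon_i$. A final call at any such point gives the accuracy $(2q+2)\varepsilon_i=\varepsilon_{i-1}$.

The search makes $(2q+1)^{K'}=\widetilde O(1)$ evaluations of $V_k$. For each, take the median of $O(\log(2T\lambda))$ independent estimates with precision $2\sqrt T/\varepsilon_{K'}=\widetilde O(\lambda)$. Each estimate errs by more than $\varepsilon_{K'}$ with probability at most $1/4$. We can therefore make the probability that any median fails at most $1/(2(c_1T\lambda)^2)$, where $c_1=1+mLr_{\max}$. All values and gaps lie in $[0,c_1T]$, and the returned plan is always feasible. Projecting the final estimate onto $[0,c_1T]$ gives both claims.
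\end{proof}

\begin{lemma}\label{lem:mean}
Under the conditions of Theorem~\ref{thm:time}, if $\Psi_k$ has exponent $\beta\in[0,2)$, then $V_{k-1}$ has exponent $\beta':=2-(2-\beta)/(m+1)$.
\end{lemma}

\begin{proof}
We sum over the regimes in \eqref{eq:v} exactly. It then suffices to estimate $\E f(\xi)$, where $\xi$ is standard normal in $\R^m$,
\[
f(\xi):=\Psi_k\bigl(C,\clip(\mu+Q\xi),S'\bigr),
\]
and $Q$ is a Cholesky factor of $\Sigma$. The function $f$ is $O(\sqrt T)$-Lipschitz.

Let $h:=\lceil\lambda^{1/(m+1)}\rceil$. Let $\xi^\circ$ be the point nearest to $\xi$ in the grid $(h^{-1}\mathbb Z\cap[-h,h])^m$, so that $\E\norm{\xi-\xi^\circ}_2^2=O(h^{-2})$. Estimate $f$ once at each of the $O(h^{2m})$ grid points with precision $h$, and store the results. Let $Y_0$ be the stored value at $\xi^\circ$. Its mean given the table can be computed exactly, because the grid cells are boxes.

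Let $I\ge1$ be the least integer with $2^Ih\ge2\lambda$. For $1\le i\le I$, let $Y_i$ be a fresh estimate of $f(\xi)$ with precision $2^ih$. When consecutive levels use the same $\xi$,
\[
\E(Y_i-Y_{i-1})^2=O\bigl(T/(2^ih)^2\bigr),\qquad i=1,\ldots,I .
\]
Our estimator is the exact mean of $Y_0$ plus, for each $i$, the average of $n_i:=\lceil cI\lambda^2/(2^ih)^2\rceil$ copies of $Y_i-Y_{i-1}$. All copies are independent given the table.

For every table, the estimator has conditional mean $\E Y_I$. Its squared bias is thus at most $T/(4\lambda^2)$. Its variance is at most $\sum_i\E(Y_i-Y_{i-1})^2/n_i\le T/(2\lambda^2)$ for a large enough constant $c$. Its cost is
\[
\widetilde O\Bigl(h^{2m+\beta}+\sum_{i=1}^In_i(2^ih)^\beta\Bigr)
=\widetilde O\bigl(h^{2m+\beta}+\lambda^\beta+\lambda^2h^{\beta-2}\bigr)=\widetilde O(\lambda^{\beta'}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
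The function $V_L=0$ has exponent zero. By the two lemmas, $V_k$ has exponent $2-2(m+1)^{k-L}$. At each of the $M$ reviews, apply Lemma~\ref{lem:max} with $\lambda=M\sqrt T$. The expected gap is at most $1/M$, and the cost is largest for $k=1$.
\end{proof}

\section{Learning from historical paths}\label{sec:learning}

We now consider Model 4 and omit the regime. Constants $c$ may change from line to line and depend only on the quantities in Theorem~\ref{thm:learning}(i).

Let $E_k$ be the space of vectors that are supported on the open types of phase $k$ and sum to zero. It contains $\widehat\mu_k-\mu_k$ and the ranges of $\Sigma_k$ and $\widehat\Sigma_k$. For $v\in E_k$ and $t$ in phase $k$,
\[
\operatorname{Var}(v_{J_t})\ge p_{\min}\sum_{j\text{ open}}(v_j-\E v_{J_t})^2\ge p_{\min}\norm v_2^2 .
\]
Hence
\begin{equation}\label{eq:covariance}
v^\top\Sigma_kv\ge p_{\min}\tau_k\norm v_2^2,\qquad v\in E_k .
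\end{equation}

\subsection{A second-order bound on the gap}

Fix vectors $v_k\in E_k$, and let $\zeta:=\max_k\norm{v_k}_2/\sqrt{\tau_k}$. The superscripts $0$, $+$, and $-$ refer to the planning distributions $\mathcal N_T(\cdot,\Sigma_k)$ with means $\widehat\mu_k$, $\widehat\mu_k+v_k$, and $\widehat\mu_k-v_k$.

\begin{lemma}\label{lem:reflection}
For all $k$, $C\ge0$, $N\in[0,T]^m$, and $z\in\cP(C,N)$,
\[
g_k^+(z;C,N)\le2g_k^0(z;C,N)+c\zeta^2\sqrt T .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Concavity in the means.}
Clipping at zero destroys concavity, so we first modify the recursion. For means $\mu'=(\mu'_1,\ldots,\mu'_L)$, set $\bar V_L:=0$ and
\begin{align*}
\bar\Psi_k(C,y)&:=\max_{N\in[0,T]^m,\ z\in\cP(C,N)}\bigl\{r^\top z+\bar V_k(C-Wz)-r_{\max}\norm{[N-y]_+}_1\bigr\},\qquad y\in\R^m,\\
\bar V_{k-1}(C)&:=\E\bar\Psi_k\bigl(C,\mu'_k+\Sigma_k^{1/2}\xi\bigr),
\end{align*}
where $\xi$ is standard normal. By backward induction, these functions are jointly concave in their arguments and $\mu'$. They are $r_{\max}$-Lipschitz in $y$ and in $\mu'$ for the $\ell_1$ norm.

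Suppose that $\bar V_k-V_k$ does not depend on $C$. By Lemma~\ref{lem:value}(i), the maximum is then attained at $N=\clip(y)$, and it follows that $\bar V_{k-1}-V_{k-1}$ does not depend on $C$ either. By induction, the gaps are unchanged:
\begin{equation}\label{eq:same-gap}
g_k(z;C,N)=\bar\Psi_k(C,N)-r^\top z-\bar V_k(C-Wz),\qquad N\in[0,T]^m .
\end{equation}

\noindent\emph{Step 2: A lower bound on the second difference.}
We show by backward induction that
\begin{equation}\label{eq:second-difference}
\bar V_k^++\bar V_k^--2\bar V_k^0\ge-c\zeta^2\sqrt T .
\end{equation}
If this holds for $k$, then it also holds with $\bar\Psi_k$ in place of $\bar V_k$, because a maximizer for $\bar\Psi_k^0$ is feasible in the other two problems. Fix $C$ and suppress it. Let $G:=\widehat\mu_k+\Sigma_k^{1/2}\xi$ and $\phi(y):=\bar\Psi_k^+(y+v_k)-\bar\Psi_k^-(y)$. Then
\[
\bar V_{k-1}^++\bar V_{k-1}^--2\bar V_{k-1}^0
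=\E\bigl[(\bar\Psi_k^++\bar\Psi_k^--2\bar\Psi_k^0)(G)\bigr]+\E\bigl[\phi(G)-\phi(G-v_k)\bigr].
\]
The Lipschitz bounds give $|\phi|\le c\zeta\sqrt T$. By \eqref{eq:covariance} and Pinsker's inequality, the total variation distance between $G$ and $G-v_k$ is at most $c\zeta$. The last term is therefore at least $-c\zeta^2\sqrt T$, which completes the induction.

\medskip\noindent\emph{Step 3: Reflection.}
Concavity in the means gives $\bar\Psi_k^++\bar\Psi_k^-\le2\bar\Psi_k^0$. Together with \eqref{eq:same-gap} and \eqref{eq:second-difference}, this yields $g_k^++g_k^--2g_k^0\le c\zeta^2\sqrt T$. Since $g_k^-\ge0$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:learning}}

\begin{proof}
(i) If $n=1$, then $\Delta\le c\sqrt T$, and Theorem~\ref{thm:regret} gives the bound. Let $n\ge2$. The matrix $\widehat\Sigma_k$ is unbiased for $\Sigma_k$ and is a sum of $\tau_k$ independent terms of Frobenius norm at most one. Thus $\E\lVert\widehat\Sigma_k-\Sigma_k\rVert_F\le\sqrt{\tau_k}$. If $u,u'\in E_k$ are eigenvectors of $\widehat\Sigma_k$ and $\Sigma_k$ with eigenvalues $\sigma$ and $\sigma'$, then
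\[
u^\top(\widehat\Sigma_k-\Sigma_k)u'=(\sqrt\sigma+\sqrt{\sigma'})\,u^\top(\widehat\Sigma_k^{1/2}-\Sigma_k^{1/2})u' .
\]
Summing squares over orthonormal eigenbases of $E_k$ and using \eqref{eq:covariance}, we obtain $\E\lVert\widehat\Sigma_k^{1/2}-\Sigma_k^{1/2}\rVert_F\le p_{\min}^{-1/2}$. Hence the expected distance $d_W$ between $\mathcal N_T(\widehat\mu_k,\widehat\Sigma_k)$ and $\mathcal N_T(\widehat\mu_k,\Sigma_k)$ is at most $c$.

Take $v_k=\mu_k-\widehat\mu_k$. Since $\E\norm{v_k}_2^2\le\tau_k/n$, we have $\E\zeta^2\le L/n$. Evaluate all gaps at the realized triple $(x^k;C^k,D_k)$ of Algorithm~\ref{alg:policy}. Write $g_k$ for the gap under its own planning distributions and $g_k^*$ for the gap under the true distributions. Then
\[
\Reg_T(\pi)\le\sum_k\E g_k^*
\le\sum_k\E g_k^++c
\le2\sum_k\E g_k^0+c\Bigl(1+\frac{\sqrt T}n\Bigr)
\le2\sum_k\E g_k+c\Bigl(1+\frac{\sqrt T}n\Bigr).
\]
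The first inequality is Lemma~\ref{lem:telescoping} for the true distributions. The second follows from Proposition~\ref{prop:models}(ii) and Lemma~\ref{lem:value}(ii). The third is Lemma~\ref{lem:reflection}, which holds on every sample path. The fourth follows from the preceding paragraph and Lemma~\ref{lem:value}(ii). Finally, $\sum_k\E g_k\le c$ by \eqref{eq:phase-loss} and \eqref{eq:total-loss}.

\medskip
(ii) Let $\tau=T/2$, $\varepsilon=1/(8\sqrt{n\tau})$, and $p=1/2\pm\varepsilon$. Let $Y$ be the number of units left for the second phase. It depends only on the historical data and the randomization, so the regret is at least $\max_yf(y)-\E f(Y)$, with $f$ as in \eqref{eq:newsvendor}. For integer $y$, we have $f(y+1)-f(y)=\Prob(D>y)-1/2$.

Since $n\le\sqrt T$, we have $\varepsilon\tau\to\infty$ uniformly in $n$. For $p=1/2+\varepsilon$ and large $T$, the Berry--Esseen theorem gives an absolute constant $c_2>0$ such that
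\[
\Prob(D>y)-\tfrac12\ge c_2\varepsilon\sqrt\tau\qquad\text{for all }y\le\tau/2+\varepsilon\tau/2 .
\]
Thus every $y\le\tau/2$ loses at least $c_2\varepsilon\sqrt\tau\lfloor\varepsilon\tau/2\rfloor=\Omega(\sqrt T/n)$. By symmetry, every $y\ge\tau/2$ loses as much when $p=1/2-\varepsilon$.

The Kullback--Leibler divergence between the two distributions of the data is at most $16\varepsilon^2n\tau=1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. For one of the two values of $p$, the policy therefore chooses $Y$ on the wrong side of $\tau/2$ with probability at least $1/4$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

Constant regret does not require the whole remaining horizon to be predictable. Against the optimal online policy, it is enough to predict demand up to the next of a fixed number of dates, and the guarantee can be attained in linear time. The price of letting types close appears in the data requirement, which rises from one historical path to order $\sqrt T$.

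Our bounds concern the dependence on $T$ and $n$. The constant $H$ comes from a finiteness argument and may grow very quickly with the network and with $L$. The logarithmic factors in Theorem~\ref{thm:time} are large, and we have not tested the planning routine numerically. Theorem~\ref{thm:regret} applies to any stochastic programming solver that meets the accuracy in Algorithm~\ref{alg:policy}.

We leave two questions open. The first is whether one gradient step per period, as in \citet{lz}, can replace the reviews. The second is whether constant regret is attainable in linear time when arrival probabilities fade continuously to zero, or when regimes change at unannounced times. Our argument does not cover these cases.

\appendix

\section{Proof of Proposition~\ref{prop:models}}\label{app:models}

We need a normal approximation without a logarithmic loss. Its proof combines two standard tools: Lindeberg's replacement method and the shift-smoothness of lattice sums.

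\begin{lemma}\label{lem:clt}
Let $X_1,\ldots,X_\tau$ be independent vectors in $\{0,\mathbf e_1,\ldots,\mathbf e_q\}\subset\R^q$, each taking every value with probability at least $p_{\min}$. The distance $d_W$ between $\sum_iX_i$ and the Gaussian vector with the same mean and covariance is bounded by a constant that depends only on $q$ and $p_{\min}$.
\end{lemma}

\begin{proof}
By Kantorovich duality, it suffices to compare expectations of a $1$-Lipschitz function $f$. Let $G_i$ be independent Gaussian vectors with the same means and covariances as the $X_i$. Adding an independent standard normal vector $G_0$ to both sums changes the expectations by $O(1)$. Define
\[
f_i(y):=\E f\Bigl(y+G_0+\sum_{u>i}G_u\Bigr),\qquad Y_i:=\sum_{u<i}X_u,\qquad\sigma_i:=\sqrt{\tau-i+1}.
\]
The difference to be bounded is $\sum_i\E[f_i(Y_i+X_i)-f_i(Y_i+G_i)]$.

Each $X_u$ has covariance at least $p_{\min}^2I$. Differentiating the Gaussian density shows that the derivatives of $f_i$ of order $l\in\{2,3,4\}$ are $O(\sigma_i^{1-l})$. Expand the $i$th term around $Y_i$. The terms of order at most two cancel, and the fourth-order remainder is $O(\sigma_i^{-3})$.

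The third-order terms are bounded multiples of $\E\partial_j\psi(Y_i)$, where $\psi$ is a second partial derivative of $f_i$. We have $|\psi|=O(\sigma_i^{-1})$ and
\[
\partial_j\psi(y)=\psi(y+\mathbf e_j)-\psi(y)+O(\sigma_i^{-3}).
\]
Each $X_u$ can be generated so that, with probability $2p_{\min}$, it is a fair choice between $0$ and $\mathbf e_j$. Condition on which summands of $Y_i$ are generated in this way, say $b$ of them, and on the values of the others. The total variation distance between $Y_i$ and $Y_i+\mathbf e_j$ is then the largest atom of the binomial distribution with parameters $b$ and $1/2$. This is at most $(b+1)^{-1/2}$. Since $\E(b+1)^{-1}\le1/(2p_{\min}i)$, the unconditional distance is $O(i^{-1/2})$.

The $i$th term is therefore $O(\sigma_i^{-1}i^{-1/2}+\sigma_i^{-3})$. The sum of these bounds over $i\in[\tau]$ is $O(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:models}]
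For (ii), condition on the regime. If only one type is open, $D_k$ is deterministic. Otherwise, apply Lemma~\ref{lem:clt} to the counts of all open types but one. The vector $D_k$ is an affine function of these counts with Lipschitz constant two. Clipping fixes $D_k$ and does not increase distances.

For (i), let $\varepsilon=\min\{\rho,p_{\min}\}/2$. Hoeffding's inequality, applied given the regime, yields
\[
\Prob\bigl(\norm{\nu_t-\bar p_t(S_k)}_1>\varepsilon\bigr)\le2m\exp(-2s_t\varepsilon^2/m^2).
\]
In Model 4, $\eta_t$ satisfies the same bound. In the other models, $\eta_t=\bar p_t(S_k)$ whenever $\widehat S_t=S_k$. The arriving type is open, so $\bar p_{t,J_t}(S_k)\ge p_{\min}$. If both $\eta_t$ and $\nu_t$ are within $\varepsilon$ of $\bar p_t(S_k)$, then $\norm{\eta_t-\nu_t}_1\le\rho$ and $\eta_{t,J_t}\ge p_{\min}/2$.

It remains to bound $\Prob(\widehat S_t\ne S_k)$ in Model 3. The separation condition gives $\sum_j\sqrt{p_{u,j}(S)p_{u,j}(S')}\le1-\gamma^2/8$ for $S\ne S'$. Markov's inequality for the square root of the likelihood ratio then gives
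\[
\Prob(\widehat S_t\ne S_k)\le|\cS|(1-\gamma^2/8)^{t-T_{k-1}-1}.
\]
Within each phase, all of these bounds sum to convergent geometric series.
\end{proof}

\section{Proof of Theorem~\ref{thm:expansion}}

\begin{proof}
Write $B=Tb$, $\mu_k=T\bar\mu_k$, and $\Sigma_k=TQ_kQ_k^\top$, where $b$, $\bar\mu_k$, and $Q_k$ are fixed. For real $\lambda\ge1$, let $F(\lambda)$ be the value of the stochastic LP with capacity $\lambda b$ and demands $\lambda\bar\mu_k+Q_k\xi_k$, clipped to $[0,\lambda]^m$. Here the $\xi_k$ are independent standard normal vectors. By homogeneity, $V_0(B)=\sqrt TF(\sqrt T)$. Lemma~\ref{lem:telescoping}, \eqref{eq:total-loss}, and Proposition~\ref{prop:models} then give
\begin{equation}\label{eq:dp-gaussian}
\DP_T=\sqrt TF(\sqrt T)+O(1).
\end{equation}
The fluid value $v_0$ is the maximum of $\sum_kr^\top z_k$ over the polytope
\[
\mathcal Y:=\bigl\{(z_k,x_k)_{k\in[L]}\ge0:\ Az_k=\bar\mu_k,\ Wz_k+x_k=x_{k-1}\bigr\},\qquad x_0:=b .
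\]
Let $\kappa$ be the reciprocal of twice the number of its vertices. Fix a large $\lambda$ and $\lambda'\in[(1-\kappa)\lambda,\lambda]$. For a small constant $\varepsilon>0$, no clipping occurs in phase $k$ at either scale when $\norm{\xi_k}_2\le\varepsilon\lambda$. Indeed, $Q_k\xi_k\in E_k$, the open coordinates of $\bar\mu_k$ are positive, and they sum to at most one.

Let $y(0)$ be a sequence of optimal plans and leftovers for $F(\lambda)$ along the path on which every $\xi_k$ is zero. On any other path, choose in each phase the optimal plan nearest to the corresponding plan of $y(0)$. This defines an optimal nonanticipating solution $y(\xi)$. Applying Lemma~\ref{lem:sensitivity} phase by phase gives
\[
\norm{y_k(\xi)-y_k(0)}_\infty\le c\max_{i\le k}\norm{\xi_i}_2 .
\]
Since $y(0)/\lambda\in\mathcal Y$ is a convex combination of vertices, some vertex $y^\circ$ satisfies $y(0)\ge2\kappa\lambda y^\circ$. The positive coordinates of the vertices are bounded away from zero. For small enough $\varepsilon$, we therefore have $y_k(\xi)\ge\kappa\lambda y_k^\circ$ whenever $\max_{i\le k}\norm{\xi_i}_2\le\varepsilon\lambda$.

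At scale $\lambda'$, follow $y(\xi)-(\lambda-\lambda')y^\circ$ until the first phase with $\norm{\xi_k}_2>\varepsilon\lambda$, and reject everything from that phase on. This solution is feasible and nonanticipating. All rewards are $O(\lambda)$, the exceptional event has probability $O(e^{-\varepsilon^2\lambda^2/4})$, and $y^\circ$ has reward at most $v_0$. Hence
\[
F(\lambda')\ge F(\lambda)-(\lambda-\lambda')v_0-O(\lambda e^{-\varepsilon^2\lambda^2/4}).
\]
Conversely, add $\lambda-\lambda'$ times an optimal point of $\mathcal Y$ to an optimal solution at scale $\lambda'$, with the same stopping rule. This gives $F(\lambda)\ge F(\lambda')+(\lambda-\lambda')v_0$ up to an error of the same order.

Summing these errors along a geometric sequence of scales shows that $F(\lambda)-v_0\lambda$ converges to a limit $-v_1$, with error $O(1/\lambda)$. Substituting in \eqref{eq:dp-gaussian} proves the expansion. The expected action counts of any policy are feasible for the fluid LP, so $\DP_T\le v_0T$ and $v_1\ge0$.
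\end{proof}

\end{document}
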